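\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Reals}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\sX}{\mathsf X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\dif}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Rademacher Complexity of Neural ODEs\\ via Pruned Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the Rademacher complexity of a control-affine neural ODE can be when the $k$th iterated Lie derivatives of its output are bounded by $\Lambda_k$ along trajectories. Hanson and Raginsky bounded this complexity by a power series in the time horizon, which may diverge after a short time. We replace the series by an explicit finite sum that is valid for every horizon and does not involve the state dimension. For every log-convex sequence $(\Lambda_k)$ and sufficiently many controls, we prove a lower bound that matches up to absolute constants in the prefactor and in the horizon. For these sequences, the complexity tends to zero uniformly over all systems exactly when the Denjoy--Carleman series $\sum_k\Lambda_{k-1}/\Lambda_k$ diverges. If the Lie derivatives are known only at the initial conditions, the power series can still be replaced by the output range times a logarithm. The examples show exponential bounds becoming polynomial and small-time restrictions disappearing.
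\end{abstract}

\section{Introduction}

A neural ODE \citep{chen_2018} takes its input as the initial condition of a control system and reads its prediction from the terminal state. The control plays the part of the weights. Since it ranges over a space of functions, generalization cannot be explained by counting parameters, and one must ask which properties of the dynamics limit the capacity of the model.

Most answers start from Lipschitz constants of the dynamics. \citet{marion_2023} uses covering numbers to obtain the rate $N^{-1/4}$ in the sample size $N$ for weights that are Lipschitz in time, with an exponential Gr\"onwall factor. \citet{bleistein_2024} treat neural controlled differential equations, and \citet{verma_2025} consider dynamics that are nonlinear in the weights. \citet{huang_2026} obtain the rate $N^{-1/2}$ for residual nets and for their continuous-time limits with $H^1$ weights.

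\citet{hanson_2024} start instead from the iterated Lie derivatives of the output, which do not depend on the choice of state coordinates. Suppose there are $m$ measurable controls of magnitude at most $M$ on $[0,T]$, and let $\Lambda_k^\circ$ be the supremum of the absolute values of the $k$th Lie derivatives over the set of initial conditions. Estimating the Chen--Fliess series \citep{chen_1957,fliess_1981} term by term, they prove that the model class $\cF$ has Rademacher complexity
\begin{equation}\label{eq:HR}
\cR_N(\cF)\le\frac{E(\tau)}{\sqrt N},\qquad E(t):=\sum_{k\ge0}\frac{t^k}{k!}\Lambda_k^\circ,\qquad \tau:=mMT.
\end{equation}
For analytic systems the series need only converge for small $\tau$, and they ask whether this can be avoided by cutting the horizon into slices. We know of no later improvement of \eqref{eq:HR} in terms of Lie derivatives, and of no result saying what is best possible.

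We address both points. If the $k$th Lie derivatives are bounded by $\Lambda_k$ along trajectories, then
\[
\cR_N(\cF)\le\frac{C}{\sqrt N}\sum_{0\le k\le\sqrt N}\Gamma_k(C\tau),
\]
where $C$ is absolute and $\Gamma_k(t)$ is an explicit quantity no larger than $\min_{j\le k}\Lambda_jt^j/j!$. For every log-convex sequence, and $m\ge\max(N,2)$, only the constant $C$ can be improved. In the standard growth classes the comparison for large $\tau$ is as follows. The last column is the worst case over systems, for $N$ and $m$ large.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$\Lambda_k$ & series in \eqref{eq:HR} & worst case of $\sqrt N\,\cR_N(\cF)$\\
\hline
$1$ & $e^\tau$ & $\Theta(\tau)$\\
$(k!)^\alpha$, $0<\alpha<1$ & $\exp\Theta(\tau^{1/(1-\alpha)})$ & $\Theta(\tau^{1/(1-\alpha)})$\\
$k!$ & infinite & $\exp\Theta(\tau)$\\
$(k!)^\alpha$, $\alpha>1$ & infinite & $\Theta(\sqrt N)$\\
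\hline
\end{tabular}
\end{center}
We assume no bound on the Lipschitz constants of the vector fields and no regularity of the controls in time. We do need smoothness, so the nonsmooth activations allowed by the Lipschitz-based results are not covered.

The proof re-expands the Chen--Fliess series on successive slices, lowering the truncation order as time advances. This adapts the proof of the Denjoy--Carleman theorem by \citet{bang_1953}; see also \citet{nazarov_2004}. We then compare the ODE with averages of random nets of finite depth. That sampling step is a form of Maurey's empirical method \citep{pisier_1981} and resembles the random product formula of \citet{campbell_2019}. Different depths are coupled in the manner of antithetic multilevel Monte Carlo \citep{giles_2014}. A multilevel coupling of random product formulas was used for variance reduction by \citet{mohammadipour_2026}.

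Section~\ref{sec:cf} introduces the pruned series and the quantities $\Gamma_k$. Section~\ref{sec:main} states and proves the upper and lower bounds. Section~\ref{sec:examples} evaluates them for several classes of systems, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Chen--Fliess series}\label{sec:cf}

\subsection{Control-affine systems}

Let $g_1,\dots,g_m$ be smooth vector fields on $\Reals^n$, let $h(x)=c^{\mathsf T}x$, and consider
\begin{equation}\label{eq:system}
\dot x(t)=\sum_{i=1}^m u_i(t)g_i(x(t)),\qquad x(0)=x_0\in\sX,\qquad F(u,x_0):=h(x(T)).
\end{equation}
Let $\cU$ be the set of measurable $u:[0,T]\to[-M,M]^m$. For an integrable control and an interval $I$, write $\|u\|_I:=\sum_i\int_I|u_i|$ and $\|u\|:=\|u\|_{[0,T]}$. Thus $\|u\|\le\tau=mMT$ on $\cU$. For a word $w=(i_1,\dots,i_k)$ of length $|w|=k$, let $L_w:=L_{g_{i_1}}\cdots L_{g_{i_k}}$ be the iterated Lie derivative.

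Let $\Lambda=(\Lambda_k)_{k\ge0}$ be a sequence of positive numbers. We call the system \emph{$\Lambda$-bounded} if every trajectory with $x_0\in\sX$ and $\|u\|\le2\tau$ exists on $[0,T]$ and satisfies
\[
|L_wh(x(t))|\le\Lambda_{|w|}\qquad\text{for all }w\text{ and all }t\in[0,T].
\]
If $\sX$ is compact and invariant, this just says that $\Lambda_k\ge\Lambda_k^\circ$.

Any improvement of \eqref{eq:HR} by more than a constant needs information beyond the numbers $\Lambda_k^\circ$. Indeed, suppose $E$ is entire. On the $(z,y)$-plane take $g_i=\partial_z+E'(z)\partial_y$ for all $i$, with $h=y$ and $\sX=\{(0,E(0))\}$. This system has the prescribed $\Lambda_k^\circ$, and its Rademacher complexity is at least $E(\tau)/\sqrt{3N}$ by \eqref{eq:kappa} below, simply because its output is large.

\subsection{Pruned Chen--Fliess series}

The signature of $u$ on an interval $I=[t',t'']$ has entries
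\[
S_I^w(u):=\int_{t'\le s_1\le\dots\le s_k\le t''}u_{i_1}(s_1)\cdots u_{i_k}(s_k)\dif s,\qquad\text{and}\qquad \sum_{|w|=k}|S_I^w(u)|\le\frac{\|u\|_I^k}{k!}.
\]
The Chen--Fliess series of $F(u,x_0)$ is $\sum_wS^w_{[0,T]}(u)L_wh(x_0)$. Whether or not it converges, $q\ge1$ applications of the fundamental theorem of calculus give, for any smooth $\phi$,
\begin{equation}\label{eq:taylor}
\Big|\phi(x(t''))-\sum_{|w|<q}S_I^w(u)L_w\phi(x(t'))\Big|\le\frac{\|u\|_I^q}{q!}\max_{|w|=q}\,\sup_{t\in I}|L_w\phi(x(t))|.
\end{equation}

Now fix integers $1\le d_1<\dots<d_R$ and times $0=t_R\le\dots\le t_0=T$. The slices $I_r:=[t_r,t_{r-1}]$ are numbered backward in time and may be degenerate. Put $P_0:=F(u,x_0)$ and
\begin{equation}\label{eq:pruned}
P_r:=\sum_{w_1,\dots,w_r}S_{I_r}^{w_r}(u)\cdots S_{I_1}^{w_1}(u)\;L_{w_r}\cdots L_{w_1}h(x(t_r)),
\end{equation}
where the sum is restricted by $|w_1|+\dots+|w_i|<d_i$ for every $i\le r$. We call $P_R$ the \emph{pruned series}. Its features are evaluated at $x_0$, so it is a polynomial in $u$, meaning a finite sum of bounded multilinear forms on $L^1$ evaluated on the diagonal. Its degree is less than $d_R$, and its degree in the restriction of $u$ to $I_r$ is less than $d_r$.

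To pass from $P_{r-1}$ to $P_r$, apply \eqref{eq:taylor} on $I_r$ to each $\phi=L_{w_{r-1}}\cdots L_{w_1}h$, with $q=d_r-\sum_{i<r}|w_i|$. For a $\Lambda$-bounded system and $\|u\|\le2\tau$ this gives
\begin{equation}\label{eq:step}
|P_{r-1}-P_r|\le\Lambda_{d_r}\sum_{q_1,\dots,q_r}\ \prod_{i=1}^r\frac{\|u\|_{I_i}^{q_i}}{q_i!},
\end{equation}
where the integers $q_i\ge0$ satisfy $q_1+\dots+q_i\le d_i$ for all $i\le r$, with equality at $i=r$.

\subsection{Capped terms}

The accuracy of the pruned series will be measured by $\Gamma_0(t):=\Lambda_0$ and
\begin{equation}\label{eq:gamma}
\Gamma_k(t):=\max_{\substack{\ell_1\ge\dots\ge\ell_k\ge0\\ \ell_1+\dots+\ell_k\le t}}\ \min_{0\le j\le k}\ \Lambda_j\,\ell_1\cdots\ell_j.
\end{equation}
This is nonincreasing in $k$, and nondecreasing in $t$ and in each $\Lambda_j$. The arithmetic--geometric mean inequality gives $\Gamma_k(t)\le\Lambda_jt^j/j!$ for every $j\le k$.

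The sequence $\Lambda$ is \emph{log-convex} if the ratios $\rho_j:=\Lambda_{j-1}/\Lambda_j$ are nonincreasing. In that case, by Lemma~\ref{lem:water} below, $\Gamma_k(t)$ is the largest value of $\Lambda_k\ell_1\cdots\ell_k$ when a total length $t$ is shared out subject to the caps $\ell_j\le\rho_j$. Without the caps one would get $\Lambda_k(t/k)^k$, which is essentially the $k$th term of \eqref{eq:HR} at horizon $t/e$.

\section{Main result}\label{sec:main}

The model class is $\cF:=\{F(u,\cdot):u\in\cU\}$. Given $X_1,\dots,X_N\in\sX$ and independent uniform signs $\epsilon_1,\dots,\epsilon_N$, its empirical Rademacher complexity is
\[
\cR_N(\cF):=\Ex_\epsilon\sup_{u\in\cU}\frac1N\Big|\sum_{\nu=1}^N\epsilon_\nu F(u,X_\nu)\Big|.
\]
For bounded Lipschitz losses, its expectation controls the excess risk of empirical risk minimization up to terms of order $N^{-1/2}$; see \citet[Section~3]{hanson_2024}. The numerical constants below are not optimized.

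\begin{theorem}\label{thm:upper}
For every positive sequence $\Lambda$, every $\Lambda$-bounded system and every sample,
\[
\cR_N(\cF)\le\frac{4800}{\sqrt N}\sum_{0\le k\le\sqrt N}\Gamma_k(176\,mMT).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Lambda$ be log-convex, and let $m\ge2$, $M,T>0$ and $N\ge1$. There are a $\Lambda$-bounded system with real-analytic vector fields and a distribution on $\sX$ such that, for an i.i.d.\ sample,
\[
\Ex\,\cR_N(\cF)\ge\frac{1}{3000\sqrt N}\sum_{0\le k\le\sqrt{\min(m,N)}}\Gamma_k\Big(\frac{mMT}{4000}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:DC}
Let $\Lambda$ be log-convex, and fix $m\ge2$ and $M,T>0$. The supremum of $\cR_N(\cF)$ over all $\Lambda$-bounded systems, of any dimension, and all samples tends to zero as $N\to\infty$ if and only if $\sum_{k\ge1}\Lambda_{k-1}/\Lambda_k=\infty$.
\end{corollary}

The last statement uses the Lie derivatives on $\sX$ only.

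\begin{theorem}\label{thm:log}
Suppose $E(4\tau)<\infty$, and let $F$ be defined by its Chen--Fliess series. Let $B:=\sup\{|F(u,x)|:x\in\sX,\ \|u\|\le2\tau\}$, so that $B\le E(2\tau)$. If $B>0$, then
\[
\cR_N(\cF)\le\frac{4800\,B}{\sqrt N}\Big(3+\log_2\frac{E(4\tau)}{B}\Big).
\]
\end{theorem}

\subsection{Upper bounds}

Both upper bounds follow from one approximation property. For $k\ge1$, call $F$ \emph{$(k,a)$-approximable} if there are integers $d_1,\dots,d_R\in[1,k]$ and budgets $b_1,\dots,b_R$ with
\begin{equation}\label{eq:budgets}
b_r\ge\frac{2\tau d_r}{k},\qquad\sum_{r=1}^Rb_r\ge4\tau,
\end{equation}
such that, for every $x\in\sX$ and every choice of slices $I_R,\dots,I_1$, some polynomial $P$ in $u$ satisfies:
\begin{enumerate}
\item[(i)] $P$ has degree less than $k$, and degree less than $d_r$ in the restriction of $u$ to $I_r$;
\item[(ii)] $|F(u,x)-P(u)|\le a$ whenever $\|u\|\le2\tau$ and $\|u\|_{I_r}\le b_r$ for all $r$.
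\end{enumerate}
Uniform approximation on $\{\|u\|\le2\tau\}$ in degree less than $k$ is the case $R=1$, $d_1=k$, $b_1=4\tau$. We need four lemmas.

\begin{lemma}\label{lem:prune}
For a $\Lambda$-bounded system, $F$ is $(k,a)$-approximable whenever $a>\Gamma_k(176\tau)$.
\end{lemma}

\begin{proof}
If $a\ge\Lambda_0$, take $P=0$. Otherwise let $\psi:[0,k]\to\Reals$ be the lower convex envelope of the points $(0,\log a)$ and $(j,\log\Lambda_j)$, $1\le j\le k$. Call $j\ge1$ a vertex if $j=k$ or the slope of $\psi$ changes at $j$. The numbers $\ell_j:=e^{\psi(j-1)-\psi(j)}$ are nonincreasing, and
\[
\Lambda_j\ell_1\cdots\ell_j\ge a\qquad(0\le j\le k),
\]
with equality at the vertices. Since $a>\Gamma_k(176\tau)$, we must have $\sum_j\ell_j>176\tau$.

Let $d_1$ be the first vertex, and let $d_{r+1}$ be the first vertex that is at least $2d_r$, for as long as one exists. Given $1\le j\le k$, the first vertex $j^+\ge j$ lies in some interval $[d_r,2d_r)$, and then $j<2d_r$ and $\ell_j=\ell_{j^+}\le\ell_{d_r}$. Hence $\sum_rd_r\ell_{d_r}>88\tau$. As $\sum_rd_r\le2k$, the indices with $\ell_{d_r}<22\tau/k$ contribute at most $44\tau$ to this sum. Discard them. The remaining indices are $r=1,\dots,R$, and the budgets $b_r:=d_r\ell_{d_r}/11$ satisfy \eqref{eq:budgets}.

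Take $P$ to be the pruned series $P_R$ of \eqref{eq:pruned}, which satisfies (i). For the exponents in \eqref{eq:step}, the constraints $q_1+\dots+q_i\le d_i$ and the monotonicity of $\ell$ give
\[
\prod_{i\le r}\ell_{d_i}^{q_i}\le\ell_1\cdots\ell_{d_r}=a/\Lambda_{d_r}.
\]
Therefore, for $u$ as in (ii), the multinomial theorem and $d_1+\dots+d_r\le2d_r$ yield
\[
|P_{r-1}-P_r|\le\frac{a}{d_r!}\Big(\frac{2d_r}{11}\Big)^{d_r}\le a\Big(\frac{2e}{11}\Big)^{d_r}\le a\,2^{-d_r}.
\]
Summing over $r$ proves (ii).
\end{proof}

The next lemma is an algebraic version of the Bernstein--Stechkin inequality. It follows from the classical central difference formula for the second derivative.

\begin{lemma}\label{lem:diff}
Let $p$ be a univariate polynomial of degree less than $d$, let $\delta>0$, and put $\Delta p(z):=p(z+\delta)-2p(z)+p(z-\delta)$. Then, with an empty maximum read as zero,
\[
|p''(0)|\le\frac{\pi^2}{4\delta^2}\max_{i\in\mathbb Z,\ |i|+1\le d/2}|\Delta p(i\delta)|\le\frac{\pi^2}{\delta^2}\max_{|z|\le d\delta/2}|p(z)|.
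\]
\end{lemma}

\begin{proof}
Write $(2\arcsin(y/2))^2=\sum_{j\ge1}c_jy^{2j}$. The $c_j$ are nonnegative and $\sum_jc_j4^j=\pi^2$. On polynomials, $\Delta=4\sinh^2(\delta\partial_z/2)$. Inverting this power series gives
\[
\delta^2p''=\sum_{1\le j\le d/2}(-1)^{j-1}c_j\Delta^jp.
\]
Now use $|\Delta^jp(0)|\le4^{j-1}\max_{|i|\le j-1}|\Delta p(i\delta)|$.
\end{proof}

In the next two lemmas, $F$ is either the output of \eqref{eq:system} or the sum of its Chen--Fliess series, and is defined for $\|u\|\le2\tau$. We assume that, for some $a_0\ge a_1\ge\cdots$,
\begin{equation}\label{eq:standing}
|F|\le a_0,\qquad F\text{ is $(k,a_k)$-approximable for every }k\ge1.
\end{equation}
The \emph{cells of level $j$} are the $4^j$ equal subintervals of $[0,T]$. Put
\[
\Sigma_j:=\sum_{i=0}^j4^ia_{2^i},\qquad\eta_j:=400\cdot4^{-j}\,\Sigma_j.
\]

\begin{lemma}\label{lem:weak}
Let $U$ be a random control with finitely many values. Suppose its restrictions to the cells of level $j$ are independent and have norm at most $4^{-j}\tau$. Then $|\Ex F(U,x)-F(\Ex U,x)|\le\eta_j$ for every $x\in\sX$.
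\end{lemma}

\begin{proof}
Fix $x$, and put $D=2^j$ and $s=4^j$.

\emph{Step 1: approximation along a line.} Let $\|u\|,\|v\|\le\tau$ and $f(z):=F(u+zv,x)$. For each $k$, \eqref{eq:budgets} allows us to choose slices with $\|u\|_{I_r}+\|v\|_{I_r}\le b_r$. So there is a polynomial $p_k$ of degree less than $k$ with $|f-p_k|\le a_k$ on $[-1,1]$. We telescope as in Bernstein's inverse theorem. Since $|p_{2k}-p_k|\le2a_k$ on $[-1,1]$, Lemma~\ref{lem:diff} with $d=2k$ and $\delta=1/(2k)$ gives $|(p_{2k}-p_k)''|\le8\pi^2k^2a_k$ on $[-\frac12,\frac12]$. As $p_1$ is constant,
\begin{equation}\label{eq:line}
|f-p_D|\le a_D,\qquad|p_D''|\le8\pi^2(\Sigma_j-D^2a_D)\qquad\text{on }[-\tfrac12,\tfrac12].
\end{equation}

\emph{Step 2: one polynomial for all lines.} Take the integers $d_r$ and budgets $b_r$ for $k=D$. Since $b_rs/(2\tau)\ge1$, we have $\sum_r\lfloor b_rs/(2\tau)\rfloor\ge\sum_rb_rs/(4\tau)\ge s$. We can therefore choose each $I_r$ to be a union of at most $b_rs/(2\tau)$ cells. Let $P$ be the corresponding polynomial, and let $\cC$ be the convex set of controls with norm at most $\tau/s$ on every cell. Each $u\in\cC$ has $\|u\|_{I_r}\le b_r/2$, so $|F(u,x)-P(u)|\le a_D$.

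Let $u\in\cC$, and let $v$ be supported in one cell of $I_r$, with $\|v\|=\tau$. The polynomial $p(z):=P(u+zv)$ has degree less than $d_r$. If $|z|\le d_r/(2D)$, then $|z|\le\frac12$ and $\|zv\|\le b_r/4$. Thus (ii) and \eqref{eq:line} give $|p(z)-p_D(z)|\le2a_D$ for these $z$. The first inequality of Lemma~\ref{lem:diff}, with $d=d_r$ and $\delta=1/D$, now yields
\begin{equation}\label{eq:hessian}
|p''(0)|\le\frac{\pi^2}4\Big(8D^2a_D+8\pi^2(\Sigma_j-D^2a_D)\Big)\le2\pi^4\Sigma_j.
\end{equation}

\emph{Step 3: Lindeberg replacement.} Replace $U$ by its mean one cell at a time. In each replacement, expand $P$ to second order about the control that has the mean in that cell. The linear term has expectation zero by independence. The increment has norm at most $2\tau/s$, and the segment stays in $\cC$. By \eqref{eq:hessian}, the remainder is at most $\pi^4\Sigma_j(2/s)^2$. Summing over the $s$ cells and returning from $P$ to $F$,
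\[
|\Ex F(U,x)-F(\Ex U,x)|\le2a_D+\frac{4\pi^4\Sigma_j}{s}\le(2+4\pi^4)\frac{\Sigma_j}{s}\le\eta_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:multi}
Under \eqref{eq:standing}, $\cR_N(\cF)\le4800\,N^{-1/2}\sum_{0\le k\le\sqrt N}a_k$.
\end{lemma}

\begin{proof}
A \emph{signed word} of level $j$ is a pair $(w,\sigma)\in\{1,\dots,m\}^{4^j}\times\{\pm1\}^{4^j}$. Say that a control realizes it if, on the $l$th cell, only component $w_l$ is nonzero, has sign $\sigma_l$, and has norm $4^{-j}\tau$. All controls realizing $(w,\sigma)$ have the same terminal state and the same signature, since they follow each $\sigma_lg_{w_l}$ in turn for time $4^{-j}\tau$. Denote their common output by $G_j(w,\sigma,x)$.

For $u\in\cU$, let $\mu_{u,j}$ be the law of the signed word with independent letters in which the letter on cell $K$ equals $(i,\pm1)$ with probability
\begin{equation}\label{eq:law}
\frac1{2mM|K|}\int_K(M\pm u_i(t))\dif t.
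\end{equation}
The word $w$ is uniformly distributed whatever $u$ is. Only the conditional law of the signs depends on $u$. Let $Q_j(u,x)$ be the mean of $G_j(w,\sigma,x)$ under $\mu_{u,j}$.

Realize the letter $(i,\pm1)$ on $K$ by the control with $i$th component
\[
\pm4^{-j}\tau\,\frac{M\pm u_i(t)}{\int_K(M\pm u_i)}.
\]
The denominator vanishes only for letters of probability zero. Since $4^{-j}\tau=mM|K|$, the resulting random control has mean $u$. Lemma~\ref{lem:weak} gives
\begin{equation}\label{eq:tail}
|F(u,x)-Q_j(u,x)|\le\eta_j.
\end{equation}

To compare consecutive levels, fix a signed word $(w,\sigma)$ of level $j+1$. Thin it to a signed word $(w',\sigma')$ of level $j$ by keeping one letter from each consecutive group of four, uniformly and independently. Define
\[
H_j(w,\sigma,x):=G_{j+1}(w,\sigma,x)-\Ex_{\mathrm{thin}}\,G_j(w',\sigma',x).
\]
Let $v$ realize $(w,\sigma)$, and let $U$ equal $4v$ on the retained cells and zero elsewhere. Then $U$ realizes $(w',\sigma')$ and $\Ex U=v$, so $|H_j|\le\eta_j$ by Lemma~\ref{lem:weak}. By \eqref{eq:law}, thinning takes $\mu_{u,j+1}$ to $\mu_{u,j}$. Hence $Q_{j+1}-Q_j$ is the mean of $H_j$ under $\mu_{u,j+1}$, and
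\[
\sup_{u\in\cU}\Big|\sum_\nu\epsilon_\nu(Q_{j+1}-Q_j)(u,X_\nu)\Big|\le\Ex_w\max_\sigma\Big|\sum_\nu\epsilon_\nu H_j(w,\sigma,X_\nu)\Big|.
\]
By the finite class lemma \citep{massart_2000}, a class of $q$ functions bounded by $\eta$ has Rademacher complexity at most $\eta\sqrt{2\log(2q)/N}$. Here $q=2^{4^{j+1}}$, so the class $\{(Q_{j+1}-Q_j)(u,\cdot)\}$ has complexity at most $3\cdot2^j\eta_j/\sqrt N$. The same argument bounds the complexity of $\{Q_0(u,\cdot)\}$ by $2a_0/\sqrt N$.

Choose $J$ with $4^J\le N<4^{J+1}$, and write $F=Q_0+\sum_{j<J}(Q_{j+1}-Q_j)+(F-Q_J)$. By \eqref{eq:tail}, the last term contributes at most $\eta_J\le2\cdot2^J\eta_J/\sqrt N$. Therefore
\[
\sqrt N\,\cR_N(\cF)\le2a_0+3\sum_{j=0}^J2^j\eta_j\le2a_0+2400\sum_{i=0}^J2^ia_{2^i}\le2a_0+4800\sum_{k=1}^{2^J}a_k,
\]
where the last step uses the monotonicity of $(a_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
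By Lemma~\ref{lem:prune}, \eqref{eq:standing} holds with $a_k=\Gamma_k(176\tau)+\varepsilon$ for any $\varepsilon>0$. Apply Lemma~\ref{lem:multi} and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
On $\{\|u\|\le2\tau\}$, the zero polynomial has error at most $B$, and keeping the words of length less than $k$ gives error at most $\sum_{j\ge k}\Lambda_j^\circ(2\tau)^j/j!\le2^{-k}E(4\tau)$. So \eqref{eq:standing} holds with $a_k=\min\{B,2^{-k}E(4\tau)\}$. These numbers sum to at most $B(\lceil\log_2(E(4\tau)/B)\rceil+2)$, and Lemma~\ref{lem:multi} applies.
\end{proof}

\subsection{Lower bound}

We first evaluate $\Gamma_k$ for log-convex sequences. Recall that $\rho_j=\Lambda_{j-1}/\Lambda_j$.

\begin{lemma}\label{lem:water}
Let $\Lambda$ be log-convex and $t>0$. For $k\ge1$, let $\lambda$ be the largest number in $(0,\rho_1]$ with $\sum_{j\le k}\min(\rho_j,\lambda)\le t$, and put $\ell_j:=\min(\rho_j,\lambda)$.
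\begin{enumerate}
\item[(a)] $\Gamma_k(t)=\Lambda_0\prod_{j\le k}(\ell_j/\rho_j)$, and the ordering constraint in \eqref{eq:gamma} can be dropped without changing the maximum.
\item[(b)] If $1\le j\le k$ and $\rho_j+\dots+\rho_k>2t$, then $\Gamma_k(t)\le2^{-j}\Lambda_0$.
\item[(c)] For every $K\ge0$, we have $\sum_{0\le k\le K}\Gamma_k(t)\le2\max_{0\le k\le K}(k+1)\Gamma_k(4t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence $\ell$ is admissible in \eqref{eq:gamma}, and $\Lambda_j\ell_1\cdots\ell_j=\Lambda_0\prod_{i\le j}(\ell_i/\rho_i)$ is smallest at $j=k$. If $\lambda=\rho_1$, this value is $\Lambda_0$, which cannot be exceeded. Otherwise $\sum_j\ell_j=t$, and the weights $\gamma_j:=\ell_j/\lambda$ satisfy $1=\gamma_1\ge\dots\ge\gamma_k>0$. For any positive $\ell_1',\dots,\ell_k'$ with sum at most $t$, summation by parts and $\log y\le y-1$ give
\[
\min_{1\le j\le k}\sum_{i\le j}\log\frac{\ell_i'}{\rho_i}\le\sum_j\gamma_j\log\frac{\ell_j'}{\rho_j}\le\sum_j\gamma_j\log\frac{\ell_j}{\rho_j}+\sum_j\frac{\ell_j'-\ell_j}{\lambda}\le\sum_j\log\frac{\ell_j}{\rho_j}.
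\]
In the last step we used that $\gamma_j=1$ whenever $\ell_j\ne\rho_j$.

(b) Let $j(k)$ be the number of indices $i\le k$ with $\rho_i\ge2\lambda$, and put $j(0)=0$. For $i>j(k)$ we have $\rho_i\le2\ell_i$. For $i\le j(k)$ we can double $\ell_i$ without exceeding $\rho_i$. Thus
\begin{equation}\label{eq:double}
\sum_{j(k)<i\le k}\rho_i\le2t,\qquad\Gamma_k(t)\le2^{-j(k)}\Gamma_{j(k)}(2t).
\end{equation}
The hypothesis of (b) forces $j(k)\ge j$, which proves (b).

(c) Append $\rho_{j(k)+1},\dots,\rho_k$ to a maximizer for $\Gamma_{j(k)}(2t)$. By (a) and \eqref{eq:double}, this shows $\Gamma_{j(k)}(2t)\le\Gamma_k(4t)$. For each value $j$ that occurs, let $k_j$ be the largest $k\le K$ with $j(k)=j$. The terms with $j(k)=j$ then sum to at most $2^{-j}(k_j+1)\Gamma_{k_j}(4t)$. Sum over $j$.
\end{proof}

We also use three classical facts on periodic functions in the supremum norm \citep{devore_1993}. Fix $\omega>0$ and a period that is a positive integer multiple of $2\pi/\omega$. Let $\cT$ be the finite-dimensional space of real trigonometric polynomials of that period with angular frequencies less than $2\omega$. Bernstein's inequality gives $\|p'\|_\infty\le2\omega\|p\|_\infty$ on $\cT$. The de la Vall\'ee Poussin operator $V$ is a convolution operator into $\cT$, of norm at most $3$, that fixes the frequencies up to $\omega$. Favard's inequality says that the distance from $f\in W^{r,\infty}$, $r\ge1$, to the span of those frequencies is at most $\frac\pi2\omega^{-r}\|f^{(r)}\|_\infty$. Consequently
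\begin{equation}\label{eq:favard}
\|f-Vf\|_\infty\le2\pi\,\omega^{-r}\|f^{(r)}\|_\infty\qquad(r\ge1).
\end{equation}
Finally, the second and fourth moments of $\sum_\nu\epsilon_\nu$ and H\"older's inequality give
\begin{equation}\label{eq:kappa}
\frac1{\sqrt{3N}}\le\kappa:=\frac1N\Ex\Big|\sum_{\nu=1}^N\epsilon_\nu\Big|\le\frac1{\sqrt N}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\tau_0:=\tau/1000$. Choose $0\le k\le\sqrt{\min(m,N)}$ to maximize $(k+1)\Gamma_k(\tau_0)$, and let $a:=\Gamma_k(\tau_0)$. By Lemma~\ref{lem:water}(c) and \eqref{eq:kappa}, it suffices to achieve
\begin{equation}\label{eq:goal}
\Ex\,\cR_N(\cF)\ge\kappa(k+1)a/784.
\end{equation}
If $k=0$, take $n=1$, $g_i=0$, $h(x)=x$ and $\sX=\{\Lambda_0\}$.

Suppose $k\ge1$. Take $\ell_1,\dots,\ell_k$ from Lemma~\ref{lem:water} with $t=\tau_0$. Since $\Gamma_{k-1}(\tau_0)\ge a\rho_k/\ell_k$, the choice of $k$ forces $\ell_k\ge\rho_k/2$. Set $\ell_j:=\ell_k$ for $j>k$, and let $\Pi_j:=\prod_{i\le j}(2\ell_i)$ and $\omega:=1/(4\ell_k)$. Then
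\begin{equation}\label{eq:Pi}
a/\Pi_j\le\Lambda_j\qquad(j\ge0).
\end{equation}
For $j\le k$ this follows from $\Lambda_j\ell_1\cdots\ell_j\ge a$, and for $j>k$ from $2\ell_j\ge\rho_k\ge\rho_j$.

The system will produce an oscillation of frequency $\omega$ and pass it to the output through a filter $\chi$. The filter is nearly flat at the origin, which keeps the Lie derivatives small.

\emph{Step 1: the filter.} We construct $\chi\in\cT$ such that, for all $0\le i\le j$,
\begin{equation}\label{eq:filter}
\|\chi^{(j)}\|_\infty\le\frac3{\Pi_j},\qquad\omega^{j-i}|\chi^{(i)}(0)|\le\frac{2\pi}{\Pi_j},\qquad\int_0^{\tau/6}\chi\ge\frac\tau{14}.
\end{equation}
We start from the usual bump function of Denjoy--Carleman theory \citep[Section~1.3]{hormander_1983}. Let $\chi_0$ be the convolution of the indicator of $[0,\tau/8]$ with the uniform densities on $[0,8\ell_i]$, $1\le i\le k$. It takes values in $[0,1]$, is supported in $[0,\tau/6]$, and has integral $\tau/8$. It belongs to $W^{k,\infty}$, with
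\[
\|\chi_0^{(j)}\|_\infty\le\prod_{l\le j}(4\ell_l)^{-1}\quad(j\le k),\qquad\chi_0^{(i)}(0)=0\quad(i<k).
\]
Extend $\chi_0$ periodically, with a period that exceeds $\tau$ and is a multiple of $2\pi/\omega$, and put $\chi:=V\chi_0$.

The first bound in \eqref{eq:filter} follows from $\|V\|\le3$ for $j\le k$, and then from Bernstein's inequality for $j>k$. It implies the second bound when $i\ge k$. When $i<k$, apply \eqref{eq:favard} to $\chi_0^{(i)}$ with $r=k-i$ to get
\[
\omega^{j-i}|\chi^{(i)}(0)|\le2\pi\,\omega^{j-k}\prod_{l\le k}(4\ell_l)^{-1}\le2\pi\prod_{l\le j}(4\ell_l)^{-1}\le\frac{2\pi}{\Pi_j}.
\]
The middle step holds because $4\ell_l\omega\ge1$, with equality for $l\ge k$. For the third bound, apply \eqref{eq:favard} with $r=1$ to a primitive of $\chi_0$ minus its mean. This gives $|\int_0^{\tau/6}(\chi-\chi_0)|\le4\pi/\omega\le16\pi\tau_0$, and $\frac18-\frac{16\pi}{1000}>\frac1{14}$.

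\emph{Step 2: the system.} Let $d:=\lfloor m/2\rfloor\ge m/3$. The state is $(\xi,z,p)\in\Reals^d\times\Reals\times\cT$, and
\[
\dot\xi=0,\qquad\dot z=\sum_{i=1}^du_i\xi_i,\qquad\dot p=\Big(\sum_{i=d+1}^{2d}u_i\Big)\big(p'+\sin(\omega z)\chi\big),\qquad h=\frac a{7\tau}\,p(0).
\]
Here $p\mapsto p'$ is differentiation on $\cT$, and $g_m=0$ if $m$ is odd. The vector fields are analytic and $h$ is linear. Consider initial states $(\xi,0,0)$ with $\xi\in[-1,1]^d$. With $\vartheta(t):=\int_0^t\sum_{i=d+1}^{2d}u_i$, the solution is
\begin{equation}\label{eq:solution}
p_t(\cdot)=\int_0^t\sin(\omega z(s))\,\chi\big(\cdot+\vartheta(t)-\vartheta(s)\big)\,\dot\vartheta(s)\dif s.
\end{equation}
In particular $|p_t^{(j)}(0)|\le6\tau/\Pi_j$ when $\|u\|\le2\tau$.

The fields $g_{d+1}=\dots=g_{2d}$ send $p^{(j)}(0)$ to $p^{(j+1)}(0)+\chi^{(j)}(0)\sin(\omega z)$ and annihilate functions of $(\xi,z)$. The fields $g_i=\xi_i\partial_z$, $i\le d$, annihilate functions of $p$. So a nonzero Lie derivative of $p(0)$ of order $j\ge1$ is either
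\[
p^{(j)}(0)+\chi^{(j-1)}(0)\sin(\omega z),
\]
or a monomial in $\xi$ times $\omega^{j-1-i}\chi^{(i)}(0)\sin^{(j-1-i)}(\omega z)$ for some $0\le i<j-1$. By \eqref{eq:filter}, both are bounded along trajectories by
\[
\frac{6\tau}{\Pi_j}+\frac{2\pi}{\Pi_{j-1}}=\frac{6\tau+4\pi\ell_j}{\Pi_j}\le\frac{7\tau}{\Pi_j}.
\]
Together with $|p_t(0)|\le6\tau$ and \eqref{eq:Pi}, this shows that the system is $\Lambda$-bounded.

\emph{Step 3: fitting the signs.} Use only $u_1,\dots,u_d$ on $[0,T/2]$. On $[T/2,T]$ use only $u_{d+1}=\dots=u_{2d}=\tau/(3dT)\le M$. By \eqref{eq:solution} and \eqref{eq:filter}, the output is
\begin{equation}\label{eq:output}
A\sin\big(\omega z(T/2)\big),\qquad A:=\frac a{7\tau}\int_0^{\tau/6}\chi\ge\frac a{98}.
\end{equation}
Let $X_\nu=(\xi^\nu,0,0)$, with $\xi^\nu$ independent and uniform on $\{\pm1\}^d$. Let $\sigma_i$ be the sign of $\sum_\nu\epsilon_\nu\xi_i^\nu$, taken to be $1$ at zero, and put $\theta:=k/(2d)$. On $[0,T/2]$ choose $u_i=2\theta\sigma_i/(\omega T)$ for $i\le d$. This is admissible, since $|u_i|=4k\ell_k/(dT)\le4\tau_0/(dT)\le M$. The output at $X_\nu$ is then $A\sin(\theta\sum_i\sigma_i\xi_i^\nu)$.

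The array $(\epsilon_\nu\xi_i^\nu)_{\nu,i}$ consists of independent uniform signs. For fixed $\nu$, the signs $\epsilon_\nu\sigma_i\xi_i^\nu$, $1\le i\le d$, are therefore independent, and by symmetry in $\nu$ each has mean $\kappa$. Hence
\[
\Ex\,\cR_N(\cF)\ge A\,\Ex\sin\Big(\theta\sum_{i=1}^d\epsilon_1\sigma_i\xi_i^1\Big)=A\operatorname{Im}\big[(\cos\theta+\mathrm i\kappa\sin\theta)^d\big].
\]
We have $d\theta^2\le m/(4d)\le3/4$. So the complex number in brackets has modulus at least $\cos^d\theta\ge1-d\theta^2/2\ge5/8$. Its argument is $d\arctan(\kappa\tan\theta)$. By concavity of $\arctan$ on $[0,\infty)$ and $\tan\theta\le2\theta$, this lies in $[\kappa k/2,\kappa k]\subset[0,1]$. Since $\sin y\ge4y/5$ on $[0,1]$, we get $\Ex\,\cR_N(\cF)\ge A\kappa k/4\ge\kappa ka/392$, which implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DC}]
If $\sum_j\rho_j=\infty$, then $\Gamma_k(176\tau)\to0$ by Lemma~\ref{lem:water}(b). The bound of Theorem~\ref{thm:upper} is at most a constant times a Ces\`aro mean of this sequence, so it tends to zero.

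If $\sum_j\rho_j<\infty$, choose $\lambda_0\in(0,\rho_1]$ with $\sum_{j\ge1}\min(\rho_j,\lambda_0)\le\tau_0=\tau/1000$. In Lemma~\ref{lem:water} with $t=\tau_0$ we then have $\lambda\ge\lambda_0$ for every $k$. Thus
\[
\Gamma_k(\tau_0)\ge a_*:=\Lambda_0\prod_{j\ge1}\min(1,\lambda_0/\rho_j)>0,
\]
and $\ell_k=\rho_k$ for all large $k$. The preceding proof, through \eqref{eq:output}, needs no property of $k\ge1$ other than $\ell_k\ge\rho_k/2$. It therefore gives $\Lambda$-bounded systems with $A\ge a_*/98$ and arbitrarily large $\omega=1/(4\rho_k)$.

Given $N$, take $\xi^\nu=\gamma_\nu(1,\dots,1)$, where $\gamma_1,\dots,\gamma_N\in(0,1)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, each sign vector $\epsilon$ admits a real $\zeta_\epsilon$ with $\epsilon_\nu\sin(\zeta_\epsilon\gamma_\nu)\ge\frac12$ for all $\nu$. For large $\omega$, each of these finitely many numbers equals $\omega\int_0^{T/2}\sum_{i\le d}u_i$ for an admissible control. Then \eqref{eq:output} gives $\cR_N(\cF)\ge a_*/196$, whatever the value of $N$.
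\end{proof}

\section{Examples}\label{sec:examples}

Below, $C$ denotes an absolute constant and $|c|=1$. All three examples use sequences of the form $\Lambda_k=\Lambda_0L^k(k!)^\alpha$, for which $\rho_k=1/(Lk^\alpha)$. We claim that
\begin{equation}\label{eq:gevrey}
\sum_{k\ge0}\Gamma_k(t)\le4\Lambda_0W,\qquad W:=\begin{cases}(1+2Lt)^{1/(1-\alpha)},&0\le\alpha<1,\\ e^{2Lt},&\alpha=1.\end{cases}
\end{equation}
Indeed, if $j\ge1$ and $k+1>jW$, then $\sum_{i=j}^k\rho_i>L^{-1}\int_j^{jW}y^{-\alpha}\dif y\ge2t$, so $\Gamma_k(t)\le2^{-j}\Lambda_0$ by Lemma~\ref{lem:water}(b). Thus at most $jW$ terms exceed $2^{-j}\Lambda_0$, and the sum is at most $\Lambda_0W\sum_{j\ge1}j2^{1-j}=4\Lambda_0W$.

\paragraph{Example~1} Consider a bilinear system $\dot x=\sum_iu_iA_ix$ with skew-symmetric matrices of spectral norm at most $L$. Trajectories stay in the ball of radius $r:=\sup_{x\in\sX}|x|$, so we may take $\Lambda_k=rL^k$. The bound \eqref{eq:HR} gives $re^{L\tau}/\sqrt N$. Theorem~\ref{thm:upper} and \eqref{eq:gevrey} give
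\[
\cR_N(\cF)\le\frac{Cr(1+L\tau)}{\sqrt N}.
\]
The same bound holds for arbitrary matrices if $r$ bounds the states reached with $\|u\|\le2\tau$.

\paragraph{Example~2} Consider all $\Lambda$-bounded systems with $\Lambda_k=\Lambda_0L^k(k!)^\alpha$, and let $m\ge\max(N,2)$. By Lemma~\ref{lem:water}(a), $\Gamma_k(t)=\Lambda_0$ as long as $\sum_{i\le k}i^{-\alpha}\le Lt$. For $0\le\alpha<1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore identify the worst-case complexity as
\[
\Lambda_0\min\Big\{1,\frac{(1+L\tau)^{1/(1-\alpha)}}{\sqrt N}\Big\},
\]
up to factors depending only on $\alpha$. The corresponding series in \eqref{eq:HR} is at least $\Lambda_0\exp((1-\alpha)(L\tau)^{1/(1-\alpha)})$.

In the analytic case $\alpha=1$, that series diverges once $L\tau\ge1$. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:analytic}
\cR_N(\cF)\le\frac{C\Lambda_0e^{CL\tau}}{\sqrt N}\qquad\text{for every }\tau,
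\end{equation}
with no condition on $m$, and Theorem~\ref{thm:lower} shows that exponential growth in $L\tau$ is unavoidable. For $\alpha>1$, Corollary~\ref{cor:DC} rules out any bound that tends to zero.

For an arbitrary sequence $\Lambda$, apply \eqref{eq:analytic} to the majorant $\big(\sup_j\Lambda_j\tau^j/j!\big)\tau^{-k}k!$. This shows that the bound of Theorem~\ref{thm:upper} never exceeds an absolute multiple of $N^{-1/2}\sup_j\Lambda_j\tau^j/j!$. Thus, for the same sequence and the same horizon, it implies \eqref{eq:HR} up to an absolute factor, even with the sum replaced by a supremum.

\paragraph{Example~3} Consider the Hopfield net $\dot x=u(t)\sigma(x)$, with an $n\times n$ matrix of controls and an activation satisfying $\sup|\sigma^{(k)}|\le ba^kk!$ for $k\ge0$. Here $\tau=n^2MT$. \citet[Example~3]{hanson_2024} bound the Lie derivatives of order $k\ge1$ by $\frac{k!}2\binom{2k}kb^ka^{k-1}$, uniformly in the state, and obtain a finite complexity bound when $4ab\tau<1$. With $r:=\sup_{x\in\sX}|x|$, the output is at most $r+2b\tau$ in absolute value when $\|u\|\le2\tau$. So we may take $\Lambda_k=(r+2b\tau+1/a)(4ab)^kk!$, and \eqref{eq:analytic} gives
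\[
\cR_N(\cF)\le\frac{C(r+b\tau+1/a)\,e^{Cab\tau}}{\sqrt N}
\]
with no restriction on $M$ or $T$.

\section{Conclusion}\label{sec:conclusion}

Convergence of the Chen--Fliess series is not needed for Lie derivatives to control generalization. Pruning the series gives a bound for every horizon. For log-convex derivative bounds and sufficiently many controls, this bound is optimal up to absolute constants in the prefactor and the horizon. Already with two controls, quasi-analyticity is the exact condition under which such derivative bounds force the complexity to vanish.

Some questions remain. Our constants are large, so \eqref{eq:HR} is numerically better for short horizons, and in the analytic case we have not found the best constant in the exponent. The two sums in Theorems~\ref{thm:upper} and~\ref{thm:lower} have different ranges when $m$ is much smaller than $N$, and the exact rate for a fixed number of controls is open. The extremal systems also have growing state dimension, so better bounds may hold when the dimension is fixed.

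\end{document}
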